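\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,round}
\allowdisplaybreaks

\newcommand{\pr}{{\rm pr}}
\newcommand{\e}{\mathbb{E}}
\def\mS{\mathcal{S}}
\def\T{{\mathrm{\scriptscriptstyle\top}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\large\bf Dichotomized Responses in Nonignorable\\ Non-Probability Survey Samples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule
{\small
\begin{quotation}
\noindent
Nonignorable participation in a non-probability survey can be corrected by means of an instrument, a variable that is unrelated to participation once the response and other covariates are given. Binary responses are often obtained by cutting a finer score, and it may be the score that drives participation. We determine what the correction then estimates. Suppose the logistic participation model for the binary response fits the observed distribution exactly, with response coefficient $\gamma\ne0$. We show that the same distribution arises from a location model for the score with logistic participation, in which the true correction is one half of the reported one, up to a fraction $|\gamma|/12$ of the latter. Under a support condition, such location models identify the population proportion without knowledge of the error distribution. Under monotonicity conditions alone, and for an instrument with compact support, we obtain sharp bounds in closed form. When the binary model fits, its value is the extreme endpoint, and less than half of its correction is guaranteed. When it does not fit and there are no other covariates, every root of the population pseudo-likelihood equations makes the prediction estimator overcorrect. We give a modified estimator and revisit the ESPACOV survey.

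\medskip\noindent
KEY WORDS \ Instrumental variable, latent score, nonignorable participation, observational equivalence, partial identification, pseudo likelihood.
\end{quotation}}
\hrule

\section{Introduction}

A non-probability sample is usually analysed together with a reference probability sample that records the auxiliary variables but not the response. If participation is ignorable, the two samples support prediction, inverse probability weighting (IPW) and doubly robust estimation of the population mean \citep{clw}. If participation depends on the response, more information is needed. A common source is an instrument, or shadow variable, which predicts the response and is excluded from the participation mechanism \citep{dh,wsk,mt}.

\citet{lylw} brought this idea to the two-sample setting. They combined a logistic participation model with an outcome model for participants, as in \citet{km}, and fitted the former by pseudo likelihood. Subsequent work allows an unspecified covariate effect \citep{lmk}. In the missing data literature, \citet{bucker} studies weak instruments and \citet{csx} obtain sharp bounds without completeness. In each case the basic exclusion restriction conditions on the response that is analysed.

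The application in \citet{lylw} suggests a question about this restriction. Mood was recorded on five levels and reduced to the indicator of a good mood. Self-assessed health was the instrument, and allowing for nonignorable participation lowered the estimated proportion from 41.2\% to 30.6\%. The reason given for nonignorability was that a better mood encourages cooperation. This reason applies equally to the step from a good to a very good mood. Health can then be a valid instrument for mood while being invalid for its indicator. What does the method estimate in that case, and how much of its correction should be kept?

Several parts of this question have precedents. \citet{marshall} showed that coarsening a treatment can inflate instrumental variable estimates of its effect. \citet{choi} observes that grouping a response need not preserve label shift, which is the same exclusion restriction. The idea that the instrument-based value becomes a bound under monotonicity is due to \citet{dh}. He assumes that selection is monotone in both the response and the instrument, and brackets the mean between that value and the ignorable one. Latent scores are used in the selection bias indices of \citet{andridge}, which extend those of \citet{little}, and in the ordinal model of \citet{laffers}; these methods assume normality. \citet{lql} combine logistic nonresponse with a location model whose error law is unknown, but they observe the continuous response. We are not aware of earlier work that gives the size of the dichotomization error without a specified error law, or the sharp bounds that the threshold structure implies.

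We call the difference between a population proportion and its ignorable value a \emph{correction}. Our contributions are as follows.
\begin{enumerate}
\item[(1)] If the score follows a location model among participants and participation is logistic in the score, the proportion is identified under a support condition. The regression function and the error law may both be unknown (Theorem~\ref{th:id}).
\item[(2)] Every nonignorable instance of the binary instrument model of \citet{lylw} or \citet{lmk} is observationally equivalent to such a location model. Its correction is $1/2$ of the binary model's, with an error of at most $|\gamma|/12$ in this fraction (Theorem~\ref{th:half}).
\item[(3)] Under monotonicity conditions, and with a compactly supported instrument, we find all testable implications and the sharp identified set (Theorem~\ref{th:bounds}). When the binary model fits with $\gamma\neq0$, the true correction can be any fraction in $[\tau,1]$ of the reported one, for an explicit $\tau\in(0,1/2)$ (Corollary~\ref{co:fit}). The threshold structure thus strictly shortens the earlier bracket.
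\item[(4)] Under the same monotonicity conditions, and without other covariates, the prediction estimator based on pseudo likelihood overcorrects at the population level unless the binary model is true. This holds whether or not that model fits (Theorem~\ref{th:pl}).
\end{enumerate}

Section~\ref{s:main} states these results and gives a modified estimator. Section~\ref{s:num} contains numerical illustrations, Section~\ref{s:app} returns to the survey, and Section~\ref{s:rem} discusses limitations. All proofs are in the Appendix.

\section{Identification and Inference}\label{s:main}

\subsection{Problem setup}

We regard the $N$ population units as independent copies of $(x,T,R)$. Here $x=(u^\T,z)^\T$ consists of covariates $u$ and a scalar instrument $z$, $T$ is a score with $\pr(T=0)=0$, and $R$ indicates membership of the non-probability sample $\mS_A$. The response is $y=I(T>0)$. The target is $\mu=\e(y)$, the limit of the finite population mean. We observe $(x,y)$ in $\mS_A$, and $x$ and the survey weight in a reference sample $\mS_B$ whose design depends at most on $x$. The score is not observed.

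Write
\[
\pi(x)=\pr(R=1\mid x),\qquad r(x)=\frac{1-\pi(x)}{\pi(x)},
\]
\[
p(x)=\pr(y=1\mid x,R=1),\qquad q(x)=\pr(y=1\mid x,R=0).
\]
We assume $0<\pi<1$ and $0<p<1$, and take conditional distributions to be defined at every point of the support. The \emph{observed law} consists of the distribution of $x$ and the functions $\pi$ and $p$. It does not include $q$. We have
\begin{equation}\label{eq:mu}
\mu=\mu_{IG}+\e[\{1-\pi(x)\}\{q(x)-p(x)\}],\qquad \mu_{IG}=\e\{p(x)\},
\end{equation}
where $\mu_{IG}$ is the value obtained under ignorability.

The \emph{binary model} is
\begin{equation}\label{eq:bin}
\pr(R=1\mid x,y)=[1+\exp\{g(u)+\gamma y\}]^{-1}.
\end{equation}
\citet{lylw} take $g(u)=\alpha+u^\T\beta$, and \citet{lmk} leave $g$ unspecified. With
\[
c(x;\gamma)=\log\{1-p(x)+p(x)e^\gamma\},
\]
the model gives $q(x)=\nabla_\gamma c(x;\gamma)$ and
\begin{equation}\label{eq:fit}
r(x)=\exp\{g(u)+c(x;\gamma)\}.
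\end{equation}
We say that the binary model \emph{fits} if \eqref{eq:fit} holds. We then let $\mu_{BIN}$ be the value of \eqref{eq:mu} at $q=\nabla_\gamma c$. If the model fits, the data have the distribution they would have under \eqref{eq:bin}. Every estimator that is consistent under \eqref{eq:bin} therefore converges to $\mu_{BIN}$.

Our standing assumption is that $z$ is an instrument for the score:
\begin{equation}\label{eq:score}
\pr(R=1\mid x,T)=\{1+w(u,T)\}^{-1},\qquad 0\le w<\infty .
\end{equation}
The binary model is the case in which $w$ is constant on each side of the threshold, with a ratio between the two values that does not depend on $u$.

\subsection{Identifiability under a location model}

The nearest alternative to \eqref{eq:bin} keeps the logistic form and replaces $y$ by $T$.
\begin{itemize}
\item[(L)] $w(u,T)=\exp\{g_*(u)+\lambda T\}$ and $T=\eta(x)-V$. Given $R=1$, the error $V$ is independent of $x$, with a continuous distribution function $F$ that is strictly increasing on $\{0<F<1\}$.
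\end{itemize}
All of $g_*$, $\lambda$, $\eta$ and $F$ are unknown. For point identification we use a support condition.
\begin{itemize}
\item[(O)] For each $u$, the values taken by $p(u,z)$ form an interval, and the interiors of these intervals cover $(0,1)$.
\end{itemize}
The instrument need not move $p$ over the whole unit interval, because the covariates can supply the range.

\begin{theorem}\label{th:id}
Under {\rm(L)} there are a function $g$ and a positive monotone function $\rho$ on $(0,1)$ such that
\begin{equation}\label{eq:id}
r(x)=e^{g(u)}\rho\{p(x)\},\qquad
q(x)=\int_0^{p(x)}\frac{ds}{\rho(s)}\bigg/\int_0^1\frac{ds}{\rho(s)} .
\end{equation}
If {\rm(O)} also holds, the first equation determines $\rho$ up to a constant factor. Hence $q$ and $\mu$ are identified.
\end{theorem}

Equation \eqref{eq:fit} is the first equation in \eqref{eq:id} with $\rho(s)=1-s+se^\gamma$. The second equation then gives $q=c/\gamma$. Define
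\begin{equation}\label{eq:sec}
\mu_{SEC}=\e\left[\pi(x)p(x)+\{1-\pi(x)\}\frac{c(x;\gamma)}{\gamma}\right],
\end{equation}
where $c/\gamma$ means $p$ at $\gamma=0$.

\begin{theorem}\label{th:half}
Suppose the binary model fits with $\gamma\ne0$.
\begin{itemize}
\item[(a)] There is a model satisfying {\rm(L)} that has the same observed law and has $\mu=\mu_{SEC}$. Its error density is log-concave, $\lambda=\gamma$, and $g_*-g$ is constant.
\item[(b)] Under {\rm(O)}, every model satisfying {\rm(L)} with this observed law has $\mu=\mu_{SEC}$.
\item[(c)] For any distribution of $x$ and any outcome regression $p$,
\[
\left|\frac{\mu_{SEC}-\mu_{IG}}{\mu_{BIN}-\mu_{IG}}-\frac12\right|\le\frac{|\gamma|}{12}.
\]
\end{itemize}
\end{theorem}

The two models in (a) have the same instrument, the same covariate effects and the same coefficient $\gamma$. No test can separate them, even if $(x,R)$ is known for the whole population. Yet they disagree by about half of the reported correction. If the location model is true, the coverage of a Wald interval derived under \eqref{eq:bin} tends to zero.

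\begin{remark}
The three analyses use three slopes of the convex function $c(x;\cdot)$ as the value of $q(x)$. Ignorability uses the tangent at $0$, the binary model uses the tangent at $\gamma$, and the location model uses the secant between them. This explains the name $\mu_{SEC}$ and the factor one half.
\end{remark}

\subsection{Sharp bounds under monotone participation}

We now drop the logistic form and the location model.
\begin{itemize}
\item[(M1)] $w(u,\cdot)$ is monotone, in the same direction for all $u$.
\item[(M2)] For each $u$, $p(u,z)$ is strictly increasing in $z$. For $j=0,1$, the distribution of $T$ given $(u,z,y=j,R=1)$ is stochastically nondecreasing in $z$.
\item[(S)] Given $u$, the instrument has a compact support $\mathcal Z$ that is free of $u$ and has at least two points. The functions $p$ and $r$ are continuous in $z$.
\end{itemize}
Condition (S) covers categorical instruments. The stochastic ordering in (M2) holds if $T$ has a monotone likelihood ratio in $z$ among participants. In particular, it holds under (L) with a log-concave error density and $\eta$ increasing in $z$. Replacing $(T,z)$ by $(-T,-z)$ preserves (M2), reverses the direction in (M1) and changes $\mu$ to $1-\mu$. It is therefore enough to treat nondecreasing $w$.

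Fix $u$ and omit it from the notation. For $s<t$ in $\mathcal Z$, let $(a_{st},b_{st})$ solve
\[
\{1-p(z)\}a_{st}+p(z)b_{st}=r(z),\qquad z\in\{s,t\}.
\]
These are the odds of non-participation at $y=0$ and $y=1$ that a binary analysis would infer from the two instrument values. We also admit the formal index $s=-\infty$, for which $(a_{st},b_{st})=(0,r(t)/p(t))$. Taking suprema and infima over all these pairs, put
\[
\underline a(z)=\sup_{s\le z}a_{st},\qquad
\overline b(z)=\inf_{t\ge z}b_{st},\qquad
K_u=\{\kappa:\ \sup a_{st}\le\kappa\le\inf b_{st}\}.
\]

\begin{theorem}\label{th:bounds}
Assume {\rm(S)}, and let $p$ be strictly increasing in $z$.
\begin{itemize}
\item[(a)] The observed law arises from a model satisfying \eqref{eq:score} and {\rm(M2)} with $w$ nondecreasing if and only if $K_u\ne\emptyset$ for all $u$.
\item[(b)] In that case, the values of $\mu$ in these models form exactly the interval $[\mu_L,\mu_U]$, where
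\begin{align*}
\mu_L&=\mu_{IG}+\e\Big(\min_{\kappa\in K_u}
\e\big[\pi\max\{p(\kappa-r),\,(1-p)(r-\kappa)\}\mid u\big]\Big),\\
\mu_U&=\mu_{IG}+\e\big[\pi\min\{p(\overline b-r),\,(1-p)(r-\underline a)\}\big].
\end{align*}
\item[(c)] Moreover, $\mu_L>\mu_{IG}$ unless $R$ and $z$ are independent given $u$.
\end{itemize}
\end{theorem}

The minimization in $\mu_L$ is a quantile problem, as it is in the sensitivity bounds of \citet{dg} for a different model. When the binary model fits, its solution has a simple description. For each $u$, choose a point $z_u\in\mathcal Z$ and a function $\phi(x)\in[0,1]$, equal to $0$ for $z<z_u$ and to $1$ for $z>z_u$, such that
\[
\e\{\phi(x)\mid u,R=1\}=\e(y\mid u,R=1).
\]
Put $\mu_Q=\e\{\phi(x)\}$. In words, we cut the instrument so that it reproduces the proportion among participants, and count the population above that cut.

\begin{corollary}\label{co:fit}
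Assume {\rm(S)}, let $p$ be strictly increasing in $z$, and suppose the binary model fits with $\gamma\ne0$. Under \eqref{eq:score}, {\rm(M1)} and {\rm(M2)}, the identified set for $\mu$ is the closed interval with endpoints $\mu_Q$ and $\mu_{BIN}$, and
\[
0<\tau:=\frac{\mu_Q-\mu_{IG}}{\mu_{BIN}-\mu_{IG}}<\frac12 .
\]
Neither constant can be improved. The set is unchanged if $T$ is also required to have a monotone likelihood ratio in $z$ given $(u,R=1)$.
\end{corollary}

Under these conditions the binary analysis has the right sign and the largest possible magnitude. The midpoint of $\mu_{IG}$ and $\mu_{BIN}$ is compatible with the data however strong the instrument is, whereas $\mu_{IG}$ is not.

\subsection{The pseudo likelihood when the binary model need not fit}

If the instrument has more than two values, \eqref{eq:fit} will often fail, and the limit of an estimator depends on the fitting method. In this subsection there is no covariate $u$, and $z$ is nondegenerate. The results also apply to separate fits within strata of a discrete $u$.

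For $\theta=(\alpha,\gamma)^\T$ let $r_\theta=\exp\{\alpha+c(z;\gamma)\}$, $\pi_\theta=1/(1+r_\theta)$ and $q_\theta=\nabla_\gamma c(z;\gamma)$. With a correct outcome model, the population versions of the pseudo-likelihood equations and the prediction estimator of \citet{lylw} are
\begin{equation}\label{eq:pl}
\e\{(\pi_\theta-\pi)(1,q_\theta)^\T\}=0,\qquad
\mu_{PL}=\e\{\pi_\theta p+(1-\pi_\theta)q_\theta\}.
\end{equation}

\begin{theorem}\label{th:pl}
Suppose there is no covariate $u$, and that \eqref{eq:score} and {\rm(M2)} hold with $w$ nondecreasing. For every root $\theta\in\mathbb R^2$ of \eqref{eq:pl},
\[
\mu_{IG}\le\mu\le\mu_{PL}.
\]
The second inequality is strict unless $\pr(R=1\mid z,y)=1/(1+e^{\alpha+\gamma y})$ almost surely. The augmented IPW estimator has the same population value $\mu_{PL}$. If {\rm(S)} holds and the binary model does not fit, then $\mu_{PL}>\mu_U$.
\end{theorem}

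The next result gives the size of the error under (L) when selection is weak. A subscript $1$ denotes a moment among participants.

\begin{proposition}\label{pr:local}
Suppose there is no covariate $u$. Fix a distribution of $(z,T)$ among participants as in {\rm(L)}, with $p(z)$ nondegenerate and $\e_1\exp\{\epsilon(|\eta|+|V|)\}<\infty$ for some $\epsilon>0$. Let $w=\exp(\alpha_0+\lambda T)$. For small $\lambda$, \eqref{eq:pl} has a unique root near $(\alpha_0,0)^\T$, and at that root
\begin{equation}\label{eq:local}
\lim_{\lambda\to0}\frac{\mu-\mu_{IG}}{\mu_{PL}-\mu_{IG}}
=\frac{\e_1\{C(p)\}\,{\rm var}_1(p)}{\e_1\{p(1-p)\}\,{\rm cov}_1\{F^{-1}(p),p\}},
\end{equation}
where $C(p)=\int_0^p\{\e_1V-F^{-1}(s)\}\,ds$. The limit is $1/2$ if $V$ is uniform. It is also $1/2$, for every such $F$, if $p(z)$ is uniform on $(0,1)$ among participants.
\end{proposition}

\subsection{Estimation and asymptotic variance}

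Let $p(x;\xi)$ be a logistic regression on $\tilde x=(1,x^\T)^\T$. Let $\hat\xi$ be its maximum likelihood estimator from $\mS_A$, and let $\hat\theta$ be the pseudo-likelihood estimator of $\theta=(\alpha,\beta^\T,\gamma)^\T$ in \citet{lylw}. Write $\zeta=(\xi^\T,\theta^\T)^\T$, and let $\pi(x;\zeta)$ be given by \eqref{eq:fit}. The secant estimator is
\[
\hat\mu_{SEC}=\frac{\sum_{i\in\mS_B}d_i\,m(x_i;\hat\zeta)}{\sum_{i\in\mS_B}d_i},\qquad
m=\pi p+(1-\pi)\frac{c}{\gamma},
\]
where the $d_i$ are the survey weights. It requires no new model fit. The proof of Theorem~\ref{th:half}(c) is pointwise in $x$, so that inequality also holds in every sample for the three prediction estimates, with $\hat\gamma\ne0$ in place of $\gamma$.

Let $\delta$ indicate membership of $\mS_B$ and put $h=(1,u^\T,\nabla_\gamma c)^\T$. The estimator $\hat\zeta$ solves $\sum_{i=1}^N\psi_i=0$, where $\psi$ stacks $R(y-p)\tilde x$ and $(\delta d\pi-R)h$.

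\begin{proposition}\label{pr:clt}
Let $\mS_B$ be a Poisson sample with $\pr(\delta=1\mid x,T,R)=1/d(x)$ and $d$ bounded. Suppose $\e\|x\|^3<\infty$, the outcome model is correct, and the binary model fits with $g(u)=\alpha+u^\T\beta$. Suppose also that $\hat\zeta$ is consistent and $J=\e(\partial\psi/\partial\zeta^\T)$ is nonsingular. Partition $\e(\nabla_\zeta m)^\T J^{-1}=(D_\xi,D_\theta)$, and set
\[
\varphi_A=D_\theta h-D_\xi\tilde x(y-p),\qquad
\varphi_B=m-\mu_{SEC}-\pi D_\theta h .
\]
Then $\sqrt N(\hat\mu_{SEC}-\mu_{SEC})\overset{d}{\to}N(0,\sigma^2)$, where
\[
\sigma^2=\e(d\varphi_B^2)+\e\{R(\varphi_A^2+2\varphi_A\varphi_B)\}.
\]
Under {\rm(L)} and {\rm(O)}, $\mu_{SEC}=\mu$.
\end{proposition}

The first term of $\sigma^2$ has a plug-in estimator from $\mS_B$ and the second has one from $\mS_A$. The samples need not be linked.

\section{Numerical Illustrations}\label{s:num}

The numbers in this section come from the formulas above and from published values; no new simulation is involved.

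The simulation design of \citet{lylw} has normal covariates, an instrument that is uniform on $[0,3]$, and a logistic outcome regression in all of them. It satisfies (O). In their first setting, $\gamma=0.8$, $\mu_{BIN}\approx0.58$, and the reported bias of the ignorable estimator gives $\mu_{IG}\approx0.47$. By Theorem~\ref{th:half}, every location model that generates the same data has a proportion of about $0.52$ to $0.53$.

Next take a binary instrument with equally likely values among participants, $p=(1\pm\Delta)/2$, and no other covariates. Condition (O) fails, so the error law matters. The binary model fits when $\lambda$ is small. Table~\ref{tab} shows the limit \eqref{eq:local} for three error laws, together with $\tau=\Delta/(1+\Delta)$. A stronger instrument raises the guaranteed fraction $\tau$, but it does not reduce the overcorrection in any of the three models.

\begin{table}[ht]
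\centering
\caption{True correction as a fraction of the reported one, for a binary instrument and weak selection.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
&$\Delta\to0$&$\Delta=0.2$&$\Delta=0.5$&$\Delta=0.8$\\
\midrule
Logistic error&0.69&0.69&0.68&0.66\\
Normal error&0.64&0.64&0.63&0.61\\
Uniform error&0.50&0.50&0.50&0.50\\
Smallest under (M1) and (M2)&0.00&0.17&0.33&0.44\\
\bottomrule
\end{tabular}
\end{table}

\section{An Application to the ESPACOV Estimates}\label{s:app}

For the proportion of Spanish adults in a good mood, \citet{lylw} report $\hat\gamma=-0.538$. Their prediction estimates are 41.2\% under ignorability and 30.6\% under the binary model. We take the two estimates to use the same fitted outcome regression. The sample version of Theorem~\ref{th:half}(c) then locates the secant estimate without the microdata. It retains between 45.5\% and 54.5\% of the correction, so that, up to rounding,
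\[
35.4\%\le\hat\mu_{SEC}\le36.4\% .
\]

The covariates in this survey are discrete and (O) fails. The secant estimate therefore belongs to one model that fits exactly as well as the published one, and other location models may give other values. Corollary~\ref{co:fit} does not need (O). If the fitted quantities were the population values, it would make 30.6\% the lowest proportion compatible with (M1) and (M2). The highest would lie strictly between 35.9\% and 41.2\%.

The published standard error of the 30.6\% estimate is 14.1 percentage points, so sampling error dominates in this survey. The difference described here would remain with samples of any size.

\section{Additional Remarks}\label{s:rem}

Under ignorability, dichotomizing the response before the analysis causes no bias. With an instrument, it changes the identifying assumption. If the score that drives participation is recorded, the participation model should be fitted to it and the threshold applied last. If only the indicator is available and the conditions of Corollary~\ref{co:fit} are credible, the usual estimate is best reported as one endpoint of an interval.

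Theorem~\ref{th:pl} does not cover a model that fails to fit and has a common $\gamma$ across covariate values, and it makes no claim about the plain IPW estimator. We have also not studied confidence sets for the bounds of Theorem~\ref{th:bounds}, or rates of estimation in \eqref{eq:id} when $\rho$ is unrestricted.

\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}

\section*{Appendix: Proofs}

By \eqref{eq:score} and Bayes' formula, for every bounded function $f$,
\begin{equation}\label{eq:bayes}
r(x)\,\e\{f(T)\mid x,R=0\}=\e\{w(u,T)f(T)\mid x,R=1\}.
\end{equation}

\subsection*{Proof of Theorem~\ref{th:id}}

We have $p(x)=F\{\eta(x)\}\in(0,1)$, so $\eta(x)=F^{-1}\{p(x)\}$. Given $(x,R=1)$, the variable $U=F(V)$ is uniform on $(0,1)$. Put $\rho(s)=\exp\{\lambda F^{-1}(s)\}$. Then, almost surely,
\[
y=I\{U<p(x)\},\qquad w=e^{g_*(u)}\rho\{p(x)\}/\rho(U).
\]
Applying \eqref{eq:bayes} with $f=1$ and with $f=y$ gives
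\[
r=e^{g_*(u)}\rho(p)\int_0^1\frac{ds}{\rho(s)},\qquad
rq=e^{g_*(u)}\rho(p)\int_0^p\frac{ds}{\rho(s)} .
\]
The first integral is finite because $r$ is. This proves \eqref{eq:id}.

If $\rho_1$ and $\rho_2$ both give a factorization of $r$, their ratio is constant on the range of $p(u,\cdot)$ for each $u$. By (O) it is locally constant on $(0,1)$, and hence constant. The formula for $q$ is unaffected by a constant factor. \qed

\subsection*{Proof of Theorem~\ref{th:half}}

(a) Keep the distribution of $(x,R)$. Given $(x,R=1)$, let $V$ have density $\gamma e^{\gamma v}/(e^\gamma-1)$ on $[0,1]$. Given $(x,R=0)$, let $V$ be uniform on $[0,1]$. Set $T=c(x;\gamma)/\gamma-V$, and note that $0<c/\gamma<1$. Then
\[
\pr(T>0\mid x,R=1)=\frac{e^{c}-1}{e^\gamma-1}=p(x),\qquad
\pr(T>0\mid x,R=0)=\frac c\gamma .
\]
The observed law is therefore unchanged, and $\mu=\mu_{SEC}$. By \eqref{eq:fit}, the odds of $R=0$ given $(x,T)$ are
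\[
r(x)\frac{e^\gamma-1}{\gamma e^{\gamma V}}
=\frac{e^\gamma-1}{\gamma}\exp\{g(u)+\gamma T\}.
\]
Thus (L) holds with $\lambda=\gamma$ and $g_*=g+\log\{(e^\gamma-1)/\gamma\}$.

(b) This follows from (a) and Theorem~\ref{th:id}.

(c) Fix $x$ and write $c'(t)=\nabla_\gamma c(x;t)$. For $t$ between $0$ and $\gamma$,
\[
\frac{c'(t)-p}{c'(\gamma)-p}
=\frac{e^t-1}{e^\gamma-1}\cdot\frac{1-p+pe^\gamma}{1-p+pe^t}.
\]
The first factor is nonnegative, and the second is a weighted average of $1$ and $e^{\gamma-t}$. Averaging over $t$ shows that $(c/\gamma-p)/\{c'(\gamma)-p\}$ lies between
\[
\frac1\gamma\int_0^\gamma\frac{e^t-1}{e^\gamma-1}\,dt=\frac12-\ell
\quad\text{and}\quad
\frac1\gamma\int_0^\gamma\frac{e^\gamma-e^{\gamma-t}}{e^\gamma-1}\,dt=\frac12+\ell,
\]
where $\ell=\{\coth(\gamma/2)-2/\gamma\}/2$. The inequality $|\coth v-1/v|\le|v|/3$ gives $|\ell|\le|\gamma|/12$. Finally, $(1-\pi)\{c'(\gamma)-p\}$ has the sign of $\gamma$ for every $x$. By \eqref{eq:mu}, the ratio in (c) is a weighted average of these pointwise ratios. \qed

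\subsection*{Proof of Theorem~\ref{th:bounds}}

We work with a fixed $u$ until the last step. Call a pair of functions $(a,b)$ on $\mathcal Z$ \emph{admissible} if both are nondecreasing and, for some constant $\kappa$,
\begin{equation}\label{eq:adm}
(1-p)a+pb=r,\qquad 0\le a\le\kappa\le b .
\end{equation}

\emph{Step 1: models correspond to admissible pairs.} Given a model, put
\begin{equation}\label{eq:ab}
a(z)=\e(w\mid z,y=0,R=1),\qquad b(z)=\e(w\mid z,y=1,R=1).
\end{equation}
These functions are nondecreasing by (M2). They satisfy \eqref{eq:adm} with $\kappa=w(u,0)$, by \eqref{eq:bayes} and the monotonicity of $w$. Also $rq=pb$, so
\begin{equation}\label{eq:gap}
(1-\pi)(q-p)=\pi p(b-r).
\end{equation}

Conversely, let $(a,b)$ be admissible. Then $r\le b\le r/p$. By (S) we may take $\kappa=\inf b>0$ and choose a finite $M>\sup r/p$. Among participants, give $T$ the following distribution, and define $w$ by the last row:
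\begin{equation}\label{eq:four}
\begin{array}{c|cccc}
t&-2&-1&1&2\\ \hline
\rule{0pt}{22pt}f(t\mid z)&(1-p)\dfrac{\kappa-a}{\kappa}&(1-p)\dfrac a\kappa&p\,\dfrac{M-b}{M-\kappa}&p\,\dfrac{b-\kappa}{M-\kappa}\\[10pt]
w(t)&0&\kappa&\kappa&M
\end{array}
\end{equation}
Set $\pr(R=1,T=t\mid z)=\pi f(t\mid z)$ and $\pr(R=0,T=t\mid z)=\pi f(t\mid z)w(t)$. These probabilities sum to $\pi(1+r)=1$. The model has the given observed law, satisfies \eqref{eq:score} and (M2), and returns $(a,b)$ in \eqref{eq:ab}.

\emph{Step 2: necessary inequalities.} Put $o=p/(1-p)$, and define the mutually inverse decreasing maps
\[
G_z(v)=\frac{r(z)-p(z)v}{1-p(z)},\qquad H_z(v)=\frac{r(z)-\{1-p(z)\}v}{p(z)} .
\]
The equation in \eqref{eq:adm} says that $a(z)=G_z\{b(z)\}$. For real $s<t$ and $z\in\{s,t\}$,
\begin{equation}\label{eq:GH}
G_z(v)=a_{st}+o(z)(b_{st}-v),\qquad H_z(v)=b_{st}-(v-a_{st})/o(z).
\end{equation}
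For an admissible pair, $b(s)\le b(t)$ and $a(s)\le a(t)$ give
\[
o(s)\{b_{st}-b(t)\}\le o(s)\{b_{st}-b(s)\}\le o(t)\{b_{st}-b(t)\}.
\]
Since $o(s)<o(t)$, we obtain $b(t)\le b_{st}$. Hence $b(s)\le b_{st}$ and $a(s)\ge a_{st}$. For the formal index $s=-\infty$ we have $a\ge0=a_{st}$ and $b(t)\le b_{st}$. By monotonicity, $a\ge\underline a$, $b\le\overline b$ and $\kappa\in K_u$. Consequently
\begin{equation}\label{eq:env}
b_\kappa(z):=\max\{\kappa,H_z(\kappa)\}\le b(z)\le
b^+(z):=\min[\overline b(z),H_z\{\underline a(z)\}].
\end{equation}

\emph{Step 3: the lower envelope is admissible.} By \eqref{eq:GH}, for real $s<t$,
\begin{equation}\label{eq:mono}
G_s(v)\le G_t(v)\ \text{ if } v\le b_{st},\qquad
H_s(v)\le H_t(v)\ \text{ if } v\ge a_{st}.
\end{equation}
Take any $\kappa\in K_u$. Then $b_\kappa$ and its partner $a_\kappa(z)=\min\{G_z(\kappa),\kappa\}$ are nondecreasing. Also $a_\kappa\ge0$, because $0\le\kappa\le r/p$. The pair is therefore admissible. Together with Steps 1 and 2, this proves (a).

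\emph{Step 4: the upper envelope is admissible.} Assume $K_u\neq\emptyset$, so that $\underline a$ and $\overline b$ are finite. Both are nondecreasing. The partner of $b^+$ is $a^+(z)=\max[G_z\{\overline b(z)\},\underline a(z)]$. From \eqref{eq:GH} and \eqref{eq:mono}, for real $s<t$ and every $v$,
\begin{equation}\label{eq:two}
G_s(v)\le\max\{G_t(v),a_{st}\},\qquad H_t(v)\ge\min\{H_s(v),b_{st}\}.
\end{equation}

Let $z<z'$. To prove $a^+(z)\le a^+(z')$, it suffices to show that $G_z(b_{st})\le a^+(z')$ whenever $t\ge z$. If $t\ge z'$, then $b_{st}\ge\overline b(z')$, and \eqref{eq:two} gives
\[
G_z(b_{st})\le\max\{G_{z'}(b_{st}),a_{zz'}\}\le a^+(z').
\]
If $t=z$, then $G_z(b_{st})=a_{st}\le\underline a(z')$. If $z<t<z'$, then \eqref{eq:two} gives $G_z(b_{st})\le\max(a_{st},a_{zt})\le\underline a(z')$.

To prove $b^+(z')\ge b^+(z)$, it suffices to show that $H_{z'}(a_{st})\ge b^+(z)$ whenever $s\le z'$. If $s\le z$, then $a_{st}\le\underline a(z)$, and
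\[
H_{z'}(a_{st})\ge\min\{H_z(a_{st}),b_{zz'}\}\ge b^+(z).
\]
If $s=z'$, then $H_{z'}(a_{st})=b_{st}\ge\overline b(z)$. If $z<s<z'$, then $H_{z'}(a_{st})\ge\min(b_{st},b_{sz'})\ge\overline b(z)$.

For $\kappa\in K_u$, Steps 2 and 3 give $b^+\ge b_\kappa\ge\kappa$. Hence $0\le\underline a\le a^+\le a_\kappa\le\kappa$, and $(a^+,b^+)$ is admissible.

\emph{Step 5: conclusion.} We have
\begin{align*}
p(b_\kappa-r)&=\max\{p(\kappa-r),(1-p)(r-\kappa)\},\\
p(b^+-r)&=\min\{p(\overline b-r),(1-p)(r-\underline a)\}.
\end{align*}
Thus \eqref{eq:mu}, \eqref{eq:gap} and \eqref{eq:env} give $\mu_L\le\mu\le\mu_U$. The set $K_u$ is compact and the objective in $\mu_L$ is continuous in $\kappa$, so the minimum is attained. By continuity in $z$, the suprema and infima above reduce to countable ones. Choosing the smallest minimizer therefore makes the constructions measurable in $u$. Steps 3 and 4 attain the two endpoints, and convex combinations of admissible pairs attain the values between them. This proves (b).

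Finally, $p(b_\kappa-r)$ is nonnegative and vanishes only where $r=\kappa$. Hence $\mu_L=\mu_{IG}$ forces $r$ to be almost surely a function of $u$, which proves (c). \qed

\subsection*{Proof of Corollary~\ref{co:fit}}

Reversing the signs of $T$ and $z$ changes $\gamma$ to $-\gamma$ and replaces each of the proportions by its complement. We may thus assume $\gamma>0$. Then $r$ is strictly increasing in $z$. A nonincreasing $w$ is ruled out by Theorem~\ref{th:bounds}(a), since after the reversal we would have $a_{st}>b_{st}$.

Fix $u$, and put $a_*=e^{g(u)}$ and $b_*=e^{g(u)+\gamma}$. By \eqref{eq:fit}, $(a_{st},b_{st})=(a_*,b_*)$ for all real $s<t$, and $r/p>b_*$. Hence $\underline a=a_*$, $\overline b=b_*$ and $K_u=[a_*,b_*]$. It follows that $b^+=b_*$ and $\mu_U=\mu_{BIN}$.

For every $\kappa$,
\[
\max\{p(\kappa-r),(1-p)(r-\kappa)\}\ge(\phi-p)(r-\kappa),
\]
with equality at $\kappa=r(z_u)\in K_u$. Since $\e\{\pi(\phi-p)\mid u\}=0$ and $\pi r=1-\pi$,
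\[
\e\{\pi(\phi-p)(r-\kappa)\mid u\}=\e(\phi-p\mid u).
\]
Therefore $\mu_L=\mu_Q$.

Now write $\kappa=a_*+(b_*-a_*)k$ with $k\in[0,1]$, and define
\[
L(k)=\e[\pi\max\{p(k-p),(1-p)(p-k)\}\mid u].
\]
Given $u$, the smallest correction is $(b_*-a_*)\min L$ and the largest is $(b_*-a_*)L(0)$, where $L(0)=\e\{\pi p(1-p)\mid u\}$. Moreover,
\[
\int_0^1L(k)\,dk=\e\left[\pi\,\frac{p(1-p)^2+(1-p)p^2}{2}\,\Big|\,u\right]=\frac{L(0)}2 .
\]
The function $L$ is continuous and positive, and this identity shows that it is not constant. Hence $0<\min L<L(0)/2$. Averaging over $u$ gives $0<\tau<1/2$.

In the two-point example of Section~\ref{s:num}, $\min L=\pr(R=1)\Delta(1-\Delta)/4$ and $L(0)=\pr(R=1)(1-\Delta^2)/4$. Thus $\tau=\Delta/(1+\Delta)$, which ranges over $(0,1/2)$.

It remains to check the likelihood ratio ordering in \eqref{eq:four}. Every admissible pair has $a\ge a_*>0$, so $f(-1\mid z)$ and $f(1\mid z)$ are positive. The ratio $f(-2\mid z)/f(-1\mid z)$ is nonincreasing, and $f(2\mid z)/f(1\mid z)$ is nondecreasing. Also,
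\[
\frac{f(1\mid z)}{f(-1\mid z)}=\frac{\kappa}{M-\kappa}\left(1+\frac{M-r/p}{r/p-b}\right)
\]
is nondecreasing, because $r/p=b_*+a_*/o$ is decreasing and $b$ is nondecreasing. The constructed models therefore have a monotone likelihood ratio. \qed

\subsection*{Proof of Theorem~\ref{th:pl}}

Define $a$ and $b$ by \eqref{eq:ab}. They are nondecreasing and satisfy \eqref{eq:adm} and \eqref{eq:gap}; this part of Step 1 did not use (S). Since $b\ge r$, we have $\mu\ge\mu_{IG}$.

Put $a_*=e^\alpha$, $b_*=e^{\alpha+\gamma}$, $e_0=a-a_*$ and $e_1=b-b_*$. Then $r-r_\theta=(1-p)e_0+pe_1$. The fitted mean $m_\theta=\pi_\theta p+(1-\pi_\theta)q_\theta$ satisfies
\begin{equation}\label{eq:m}
m_\theta=\pi_\theta p(1+b_*),\qquad 1-m_\theta=\pi_\theta(1-p)(1+a_*).
\end{equation}
Using $\pi(1+r)=1$ and $\mu=\e\{\pi p(1+b)\}$, we obtain
\begin{equation}\label{eq:diff}
\mu_{PL}-\mu=\e[\pi\{(1-p)e_0m_\theta-pe_1(1-m_\theta)\}].
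\end{equation}

Let $\nu_0$ and $\nu_1$ be the finite measures with densities $\pi\pi_\theta(1-p)$ and $\pi\pi_\theta p$ relative to the distribution of $z$. Each $e_j$ is $\nu_j$-integrable because $\e(\pi r)\le1$. As $\pi_\theta-\pi=\pi\pi_\theta(r-r_\theta)$, the equations in \eqref{eq:pl} say that, for all constants $k_0$ and $k_1$,
\begin{equation}\label{eq:sc}
\sum_{j=0}^1\int e_j(k_0+k_1q_\theta)\,d\nu_j=0 .
\end{equation}
Adding this to \eqref{eq:diff} and using \eqref{eq:m} gives $\mu_{PL}-\mu=\sum_j\int e_jh_j\,d\nu_j$, where
\[
h_0=(1+b_*)p+k_0+k_1q_\theta,\qquad h_1=-(1+a_*)(1-p)+k_0+k_1q_\theta .
\]

Let $\bar q_j$ be the mean of $q_\theta$ under the normalized measure $\nu_j$. Both $q_\theta$ and $d\nu_1/d\nu_0=p/(1-p)$ are strictly increasing, so $\bar q_1>\bar q_0$. We can therefore choose $k_0$ and $k_1$ so that $\int h_j\,d\nu_j=0$ for $j=0,1$. These two equations imply
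\[
k_0+k_1\bar q_0<0<k_0+k_1\bar q_1,
\]
and hence $k_1>0$. So $h_0$ and $h_1$ are bounded and strictly increasing. Since $h_j$ is centred,
\[
2\nu_j(\mathbb R)\int e_jh_j\,d\nu_j
=\iint\{e_j(z)-e_j(z')\}\{h_j(z)-h_j(z')\}\,d\nu_j(z)\,d\nu_j(z')\ge0 .
\]
This proves $\mu\le\mu_{PL}$. Equality forces $e_0$ and $e_1$ to be almost surely constant. Then \eqref{eq:sc} and $\bar q_0\ne\bar q_1$ force both constants to be zero. As $a$ and $b$ are the odds of non-participation given $(z,y)$, this is the stated condition.

The augmentation term of the augmented IPW estimator is proportional to
\[
\e\{R(1+e^{\alpha+\gamma y})(y-m_\theta)\}
=\e[\pi\{p(1+b_*)(1-m_\theta)-(1-p)(1+a_*)m_\theta\}],
\]
which is zero by \eqref{eq:m}. For the last assertion, apply the result to the model that attains $\mu_U$. It has the same observed law, and hence the same roots and the same $\mu_{PL}$. Equality would give $r=r_\theta$ almost surely, and everywhere by continuity. \qed

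\subsection*{Proof of Proposition~\ref{pr:local}}

Let $r^\lambda(z)=\e_1(w\mid z)$. Up to a positive factor, the left side of the equations in \eqref{eq:pl} is
\[
\Psi(\theta,\lambda)=\e_1\{(r^\lambda-r_\theta)\pi_\theta(1,q_\theta)^\T\}.
\]
By the moment condition, $\Psi$ is continuously differentiable near $\theta=(\alpha_0,0)^\T$, $\lambda=0$, where it vanishes. With $v=(1,p)^\T$ and $\omega=e^{\alpha_0}/(1+e^{\alpha_0})$, its derivatives there are
\[
\partial_\theta\Psi=-\omega\,\e_1(vv^\T),\qquad
\partial_\lambda\Psi=\omega\,\e_1\{v(\eta-\e_1V)\}.
\]
The implicit function theorem gives a locally unique root, with $\gamma'(0)={\rm cov}_1(\eta,p)/{\rm var}_1(p)$. This is positive because $\eta=F^{-1}(p)$.

Next,
\begin{align*}
\mu-\mu_{IG}&=\pr(R=1)\,\e_1\{w(y-p)\},\\
\mu_{PL}-\mu_{IG}&=\pr(R=1)\,\e_1\{(1+r^\lambda)(1-\pi_\theta)(q_\theta-p)\}.
\end{align*}
Both vanish at $\lambda=0$. Their derivatives there are $\omega\,\e_1\{T(y-p)\}=\omega\,\e_1\{C(p)\}$ and $\omega\gamma'(0)\,\e_1\{p(1-p)\}$. The ratio of these derivatives is \eqref{eq:local}.

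If $V$ is uniform on an interval of length $l$, then $C(p)=lp(1-p)/2$ and ${\rm cov}_1(\eta,p)=l\,{\rm var}_1(p)$, so the limit is $1/2$. If $p$ is uniform, Fubini's theorem gives $\e_1\{C(p)\}={\rm cov}_1\{F^{-1}(p),p\}$, and the limit is $(1/12)/(1/6)=1/2$. \qed

\subsection*{Proof of Proposition~\ref{pr:clt}}

The assumptions give $\e\psi=0$ and $\e\|\psi\|^2<\infty$. In a neighbourhood of $\zeta$, the second derivatives of $\psi$ are bounded by a constant times $1+\|x\|^3$. A consistent root of a twice continuously differentiable estimating equation with these properties and a nonsingular expected derivative satisfies
\[
\hat\zeta-\zeta=-J^{-1}N^{-1}\sum_{i=1}^N\psi_i+o_p(N^{-1/2});
\]
see \citet[Theorem 5.41]{vdv}. Since $c(x;\gamma)/\gamma=\int_0^1(\nabla_\gamma c)(x;s\gamma)\,ds$, the function $m$ is smooth in $\zeta$, also at $\gamma=0$. Its first two derivatives are locally bounded by a constant times $1+\|x\|^2$. A Taylor expansion and $N^{-1}\sum_i\delta_id_i\to1$ now give
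\[
\hat\mu_{SEC}-\mu_{SEC}=N^{-1}\sum_{i=1}^N(\delta_id_i\varphi_{B,i}+R_i\varphi_{A,i})+o_p(N^{-1/2}).
\]
The summands are independent and identically distributed with mean zero. Their variance is $\sigma^2$ because $\e(\delta d\mid x,T,R)=1$, and the central limit theorem applies. The last statement is Theorem~\ref{th:half}(b) if $\gamma\ne0$, and Theorem~\ref{th:id} with constant $\rho$ if $\gamma=0$. \qed

\end{document}
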